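# Exact Minimax Risk in Polynomial Time for Bounded-degree Joint Latent Space Models with Gaussian Positions

Claude

*Autonomous unpublished manuscript*

## Summary

How much do high-dimensional node variables add to a sparse network, and can a feasible estimator collect all of it? We answer both questions for the joint latent space model of Zhang, Xu & Zhu (2022) in the following regime. The latent positions are Gaussian, of any fixed dimension. Expected degrees are bounded and independent of the positions. The node variables have Gaussian noise and bounded total signal, and their number is proportional to the number of nodes.

For every latent covariance outside an explicit null set, the minimax risk for the Gram matrix of the positions converges to a limit given by a matrix fixed-point equation, and a polynomial-time estimator attains this limit. The estimator is given the latent covariance, but nothing about the loadings or degree parameters, and it has no weight to tune. It satisfies the same risk bound in a class of non-Gaussian models, within which the Gaussian model is therefore least favourable. When the loading Gram matrix is diagonal, we obtain an explicit recovery threshold for each latent coordinate.

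*Some key words:* Computational gap; High-dimensional data; Latent space model; Minimax risk; Sparse network.

## 1. Introduction

Latent space models explain the links of a network by unobserved node positions (Hoff et al., 2002; Ma et al., 2020). When a node has only a few links, they say little about its position, and it is natural to turn to the variables recorded on the node.

Zhang et al. (2022) let one set of positions drive both the links and $q$ node variables, and minimized a weighted sum of the two negative log-likelihoods. Their minimax rate is the same with and without the variables. They also showed that one gradient step improves on a network-only estimator when $q$ exceeds a multiple of the number of nodes $n$, and found that the benefit grows as the network becomes sparser. This leaves open how large the benefit can be, how the sources should be balanced, and whether an efficient algorithm can achieve the optimum. They also left open the case in which the sources share only some latent coordinates.

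Later work has developed inference for the positions (Li et al., 2023), shared and individual factors (Li et al., 2024), and data-driven weights (Chen et al., 2026). Lee & Xie (2026) give an efficient tuning-free estimator for contextual dot product graphs whose degrees grow faster than $\log n$. These results concern regimes in which positions can be estimated consistently. With bounded degrees and bounded total signal, neither positions nor loadings can be, and the errors in each affect the other. Eldan et al. (2022) give conditions for recovery in sparse geometric graphs without node variables.

The closest results concern the two-community contextual block model (Deshpande et al., 2018). Its bounded-degree recovery threshold was proved by Lu & Sen (2023) and extended to several layers by Gong et al. (2026). Ma & Nandy (2023) found the exact error for diverging degrees. At bounded degree, Duranthon & Zdeborová (2024) proposed a message-passing algorithm and conjectured its optimality. Without node variables, the optimal accuracy for two symmetric communities is attainable efficiently (Mossel et al., 2016; Yu & Polyanskiy, 2024). With many communities, however, recovery can be possible where no efficient method is known (Abbe & Sandon, 2018). One might expect a similar gap in a latent space of large dimension.

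Our main result is that, in the regime described in the Summary, there is no such gap in any fixed dimension. On the theoretical side, we prove a lower bound for all estimators, with its exact constant. It allows unequal degrees, any limiting loading Gram matrix, and partial overlap between the sources.

On the computational side, we attain this bound using two ideas. First, suppose very noisy copies of the positions were available. A good estimator that is linear in those copies must use a matrix of small Frobenius norm. That matrix identifies a small subspace containing the recoverable signal, and it can be computed without the copies. Second, a small fraction of held-out edges suffices to reduce this subspace to polylogarithmic dimension with little loss. Many candidate subspaces can then be pooled, so no weight has to be selected.

## 2. Proposed Method

### 2.1. Joint Latent Space Model

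We write $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. Fix $k$ and let
$$R=\operatorname{diag}(\rho_1,\dots,\rho_k),\quad 0\le\rho_l<1,\qquad D=R(I-R^2)^{-1}.$$
Every nonnegative diagonal matrix $D$ has this form.

Node $i$ has a standardized position $x_i\sim\mu$ in $\mathbb R^k$ and a degree parameter $w_i\sim\pi$, all independent. Let $X$ have rows $x_i^T$. The latent positions are the rows of $Z=XD^{1/2}$. Put $d=\mathbb Ew_1$ and $\theta=\mathbb Ew_1^2/d$. Given the node parameters, we observe independent links $A_{ij}=A_{ji}$, $i<j$, and an $n\times q$ matrix $Y$:
$$A_{ij}\sim\operatorname{Bernoulli}\Big(\frac{p_{ij}}{1+p_{ij}}\Big),\quad p_{ij}=\frac{w_iw_jK(x_i,x_j)}{nd},\qquad Y=1_n\gamma^T+XB+E. \tag{1}$$
Here $E$ has independent $N(0,1)$ entries, and $\gamma$ and $B$ are unknown fixed parameters.

The *Gaussian model* has $\mu=N(0,I)$ and
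$$K(x,y)=\det(I-R^2)^{-1/2}\exp\{x^TDy-(x^TRDx+y^TRDy)/2\}. \tag{2}$$
The log-odds of a link are then exactly $\alpha_i+\alpha_j+Z_i^TZ_j$, as in Zhang et al. (2022), with
$$\alpha_i=\log w_i-\tfrac12Z_i^TRZ_i-\tfrac12\log(nd)-\tfrac14\log\det(I-R^2).$$
Since $K(x,y)\mu(dy)$ is the law $N(Rx,I-R^2)$, node $i$ has limiting expected degree $w_i$ whatever its position.

We use the loss $\mathcal L(\widehat\Theta)=n^{-2}\|\widehat\Theta-ZZ^T\|_F^2$, which is the criterion of Zhang et al. (2022) up to normalization.

*Remark 1.* A coordinate with $\rho_l=0$ affects only $Y$ in the Gaussian model, and one whose row of $B$ vanishes affects only $A$. Partial overlap is therefore included.

### 2.2. Estimation

Let $S=Y_cY_c^T/n$, where $Y_c$ is $Y$ with centred columns. A *local matrix* of a graph is specified by a radius $\ell$ and a finite table. Its $(i,j)$ entry is looked up from the isomorphism class of the radius-$\ell$ ball about $i$, with $i$ and $j$ marked. The table lists only trees with $j$ at depth less than $\ell$, and unlisted classes get zero. Absolute row and column sums, and hence the norm, are bounded uniformly over graphs. An *expression* is a noncommutative polynomial in $S$ and local matrices.

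A *candidate* consists of:

- a finite list of expressions with rational coefficients and tables;
- a finitely supported rational-valued function $\nu$ on the nonnegative integers;
- rationals $\delta,\delta_1$ with $0<2\delta_1\le\delta<1$.

Order the candidates by the length of their explicit binary descriptions. A *piece of rate* $\delta$ receives each edge of $A$ independently with overall probability $\delta$. Pieces from one split are disjoint.

The last step uses $f(u)=u(1-u^2)^{-1}\{1-2\operatorname{dist}(u,\{\rho_l:\rho_l>0\})/\varsigma\}_+$, taken to be zero where the last factor vanishes. The constant $\varsigma$ comes from Assumption 3 below. Let $\sum_jc_ju^j$ be the Bernstein polynomial of $f$ on $[-2,2]$ of degree $m_n=\lceil\log\log n\rceil$.

**Algorithm 1.** *Subspace estimation of the latent positions.*

*Input:* $A$ and $Y$; and, for Step 3 only, $D$ and $\varsigma$.

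1. Split $A$ into a working graph of rate $1-1/\log n$ and reserve pieces $A'_1,\dots,A'_{m_n}$, each of rate $\delta'=1/(m_n\log n)$.

2. Do the following for each of the first $\lfloor\log n\rfloor$ candidates.

   (a) Put $\delta_m=(4/9)^{m-1}\delta_1$ and $\tau_m=\exp(-\delta_m^{-1/2})$. Let $\bar m$ be the first $m$ with $\tau_m\le n^{-1/2}$. Split the working graph afresh into a main piece of rate $1-\delta$ and pieces $A^{(m)}$ of rates $\delta_m$, $m\le\bar m$. Skip the candidate if the total rate is unavailable.

   (b) Evaluate the expressions on the main piece and place them side by side in a matrix $P$. Let $\Pi_0$ project onto its leading $\lfloor\tau_1^2n\rfloor$ left singular vectors. Set $F_0=\Pi_0\operatorname{diag}\{\nu(\deg_i)\}$, using degrees in the main piece.

   (c) For $m=1,\dots,\bar m$, obtain $F_m$ from $\Pi_{m-1}F_{m-1}$ by zeroing the columns of squared norm above $\tau_m$. Let $\Pi_m$ project onto the eigenvectors of $\widehat H_m=F_mA^{(m)}F_m^T/\delta_m$ whose eigenvalues exceed $\delta_m$ in absolute value.

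   (d) Keep the range of $\Pi_{\bar m}$ if its dimension is at most $(\log n)^7$.

   Let $\Pi$ project onto the sum of the kept ranges.

3. Let $N_j$ count the nodes of degree $j$ in the working graph. Put
$$\hat d=\frac1n\sum_jjN_j,\quad\hat\theta=\frac1{n\hat d}\sum_jj(j-1)N_j,\quad\hat\omega(j)=\max\Big\{\frac{(j+1)N_{j+1}}{N_j},\frac{N_1}{N_0}\Big\}.$$
With $F=\Pi\operatorname{diag}\{1/\hat\omega(\deg_i)\}$, form
$$\widetilde\Theta=\hat\theta\hat d\sum_{j=0}^{m_n}c_j(\hat\theta\delta')^{-j}FA'_1\cdots A'_jF^T.$$
Symmetrize it, keep its $k$ largest eigenvalues, clip them to $[0,\|D\|+1]$, and multiply by $n$.

*Output:* the resulting matrix $\widehat Z\widehat Z^T$, or zero if a division is undefined.

The algorithm uses polynomially many arithmetic operations and eigendecompositions. The enumeration is in the spirit of Levin (1973), and $\hat\omega$ is based on the formula of Robbins (1956). Holding out edges is a familiar device in community detection (Hopkins & Steurer, 2017).

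## 3. Theoretical Results

We first state the assumptions and define the limiting risk. We then give the two bounds and the recovery threshold.

*Assumption 1.* The law $\pi$ has compact support in $(0,\infty)$, $q/n\to\kappa\in(0,\infty)$, and $B\in\mathcal B_n=\{B:\|BB^T-\Lambda\|\le n^{-1/4}\}$ for a fixed $\Lambda\succeq0$.

*Assumption 2.* The law $\mu$ has mean zero, covariance $I$ and finite fourth moments. The kernel $K$ is nonnegative and positive semidefinite, $\mathbb EK(x_1,x_1)^s<\infty$ for some $s>1$, and
$$\int K(x,y)\,\mu(dy)=1,\qquad\int yK(x,y)\,\mu(dy)=Rx.$$

*Assumption 3.* For some $\varsigma>0$, every eigenfunction of $K$ on $L^2(\mu)$ with eigenvalue within $\varsigma$ of a positive $\rho_l$ is a linear combination of the coordinates.

Assumption 1 makes the two sources comparably informative. The Gaussian model satisfies Assumption 2, since $K(x,x)\propto\exp\{\sum_l\rho_lx_l^2/(1+\rho_l)\}$ and $\rho_l/(1+\rho_l)<1/2$. Its eigenfunctions are the Hermite polynomials. It therefore satisfies Assumption 3, with $\varsigma$ determined by $D$, exactly when
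$$\text{no positive $\rho_l$ is a product of two or more of $\rho_1,\dots,\rho_k$, repetitions allowed.} \tag{3}$$
Condition (3) excludes a Lebesgue-null set. It always holds if $k=1$ or $D$ is a multiple of $I$. Other examples of Assumptions 2 and 3 are nonnegative kernels $1+x^TRy$ with bounded standardized positions, which include symmetric assortative block models.

Let $\mathcal T$ be the Galton–Watson tree in which each vertex has Poisson$(w)$ children, with $w\sim\pi$ at the root $o$ and $w\sim w\pi(dw)/d$ elsewhere. For a $k\times k$ matrix $T\succeq0$, set $J_v=\infty$ at depth $\ell$, and at smaller depths set
$$J_v=T+\sum_{u\text{ child of }v}g(J_u),\qquad g(J)=RJ\{I+(I-R^2)J\}^{-1}R,\quad g(\infty)=RD. \tag{4}$$
Define
$$\mathcal M_\ell(T)=I-\mathbb E(I+J_o)^{-1},\qquad\mathcal M=\lim_{\ell\to\infty}\mathcal M_\ell,\qquad\mathcal N(M)=\Lambda M(\kappa I+\Lambda M)^{-1}\Lambda.$$
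Let $M_*$ be the largest positive semidefinite solution of
$$M=\mathcal M\{\mathcal N(M)\}. \tag{5}$$
It is obtained by iterating from $I$. Put
$$r_*=\operatorname{tr}(D^2)-\operatorname{tr}(DM_*DM_*).$$

**Theorem 1.** *In the Gaussian model under Assumption 1,*
$$\liminf_{n\to\infty}\ \inf_{\widehat\Theta}\ \sup_{\gamma,\,B\in\mathcal B_n}\mathbb E\mathcal L(\widehat\Theta)\ge r_*.$$
*This holds even for estimators that know $D$, $\Lambda$, $\pi$ and $w_1,\dots,w_n$.*

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) The projection $\Pi$ in Algorithm 1 uses no model parameter and has rank at most $(\log n)^8$. For all sequences $\gamma$ and $B\in\mathcal B_n$,*
$$n^{-1}Z^T\Pi Z\succeq D^{1/2}M_*D^{1/2}-o_p(1)I.$$

*(b) If Assumption 3 also holds, then $\limsup_n\sup_{\gamma,\,B\in\mathcal B_n}\mathbb E\mathcal L(\widehat Z\widehat Z^T)\le r_*$.*

**Corollary 1.** *In the Gaussian model under Assumption 1 and (3), the minimax risk converges to $r_*$, and Algorithm 1 attains this limit in polynomial time.*

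The proofs are in Sections C and D of the Supplementary Material. The Gaussian model is thus least favourable among models satisfying Assumptions 1–3 with the same $R$, $\pi$, $\Lambda$ and $\kappa$. As in Pinsker (1980), the reason is that a linear rule is optimal under a Gaussian prior, while its risk depends only on second moments.

Equation (5) describes how the sources balance. With known loadings, the node variables would measure each $x_i$ with precision $\Lambda$. With unknown loadings they are worth $\mathcal N(M_*)\preceq\Lambda$. Setting $\Lambda=0$ gives the network-only risk, so the exact gain from the variables is
$$\operatorname{tr}\{(DM_*)^2\}-\operatorname{tr}[\{D\mathcal M(0)\}^2].$$

**Proposition 1.** *If $\Lambda=\operatorname{diag}(\Lambda_l)$, then $M_*=\operatorname{diag}(m_l)$. Moreover, $m_l>0$ if and only if either $\theta\rho_l^2>1$, or $\Lambda_l>0$ and*
$$\frac{\Lambda_l^2}{\kappa}\Big\{1+d\rho_l^2\sum_{j\ge0}(\theta\rho_l^2)^j\Big\}>1.$$
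*If $m_l>0$ and $\Lambda_l>0$, then $m_l$ is strictly larger than its network-only value.*

For equal expected degrees the condition is $d\rho_l^2+\Lambda_l^2/\kappa>1$, which has the form found for two communities by Deshpande et al. (2018) and Lu & Sen (2023). Two sources that are each useless can therefore be useful together. If the network alone is informative about a coordinate, any $\Lambda_l>0$ strictly lowers the risk, for every $\kappa$.

## 4. Discussion

Several restrictions remain. Exact optimality is proved for Gaussian positions that are independent of the expected degrees; for other laws, a smaller risk may be possible. Binary node variables are not covered. The last step of the algorithm needs $D$ and Assumption 3, although the subspace in Theorem 2(a) needs neither. Finally, we prove no convergence rate and report no numerical experiments. The enumeration establishes polynomial-time adaptation, but a practical implementation would need a short list of well-chosen candidates.

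## Supplementary Material

Constants $C$ may change from line to line and do not depend on $n$. The $l$th column of $X$ is $X_l$.

### A. The tree recursion

Mark the root of $\mathcal T$ by $x_o\sim\mu$. Mark each child of a vertex with mark $x$ by an independent draw from $K(x,y)\mu(dy)$. Let $y_v=T^{1/2}x_v+N(0,I)$, with independent noises.

In the Gaussian model, $J_v$ is the precision that the observations in the subtree at $v$ carry about $x_v$. Hence $I-\mathcal M_\ell(T)$ is the Bayes error matrix for $x_o$, given the tree, the $y_v$ at depths less than $\ell$, and the $x_v$ at depth $\ell$. Under Assumption 2, $\mathbb E(x_ux_v^T\mid\mathcal T)=R^{\operatorname{dist}(u,v)}$. An estimator that is linear given the tree therefore has the same error matrix in all these models.

Let $\mathcal M^\delta$ correspond to deleting each edge independently with probability $\delta$.

**Lemma 1.**

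*(a) The maps $\mathcal M_\ell^\delta$, $\mathcal M^\delta$ and $\mathcal N$ are nondecreasing and concave. The matrix $M_*$ exists and dominates every $M\succeq0$ with $M\preceq\mathcal M\{\mathcal N(M)\}$. For $t>0$ there is $c_t>0$ such that $\mathcal M^\delta(T+tI)\succeq\mathcal M^\delta(T)+c_tI$ whenever $0\preceq T\preceq\Lambda$.*

*(b) If $T\succ0$, using the boundary value $T$ instead of $\infty$ gives the same limit $\mathcal M^\delta(T)$.*

*(c) For every $T\succeq0$, $\mathcal M^\delta(T)\uparrow\mathcal M(T)$ as $\delta\downarrow0$.*

*(d) For each $\beta\in(0,1)$ and all sufficiently small $\delta$, $\beta M_*\preceq\mathcal M^\delta\{\mathcal N(\beta M_*)\}$.*

*Proof.* (a) The function $h(u)=u/(1+u)$ is operator monotone and operator concave. The maps $g$, $J\mapsto I-(I+J)^{-1}$ and
$$\mathcal N(M)=\Lambda^{1/2}h(\Lambda^{1/2}M\Lambda^{1/2}/\kappa)\Lambda^{1/2}$$
are compositions of $h$ with congruences. This proves monotonicity and concavity, also for each fixed tree. In particular, each of these maps $\Phi$ satisfies $\Phi(\beta T)\succeq\beta\Phi(T)$ for $\beta\in[0,1]$.

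The continuous maps $\mathcal M_\ell$ decrease in $\ell$, so $\mathcal M$ is continuous along decreasing sequences. The iteration from $I$ thus decreases to a fixed point, which dominates every subsolution. For the last claim, use the event that the root is isolated, on which $J_o=T$.

(b) Work in the Gaussian tree. Let $\hat x_\ell$ be the conditional mean of $x_o$ given the tree, all $y_v$, and all marks at depth at least $\ell$. This is a reverse martingale. By the Markov property, it equals $\sum_{|v|=\ell}a_vx_v$ plus a linear function of the $y_v$ at smaller depths, with coefficients determined by the first $\ell$ generations. The innovations $x_v-Rx_{\operatorname{parent}(v)}$ at depth $\ell$ are independent of all marks and observations at smaller depths. Therefore
$$(1-\|R\|^2)\,\mathbb E\sum_{|v|=\ell}\|a_v\|_F^2\le\mathbb E\|\hat x_\ell-\hat x_{\ell-1}\|^2=\operatorname{tr}(\mathcal M^\delta_{\ell-1}-\mathcal M^\delta_\ell)(T)\to0. \tag{S1}$$
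Replace each boundary mark by an estimate from its own subtree that is unbiased given that mark and has mean squared error at most $C$. The risk increases by at most $C\,\mathbb E\sum_v\|a_v\|_F^2$. Taking the estimate $T^{-1/2}y_v$ proves (b).

(c) Deleting edges lowers $J_o$. Let $\mathcal U$ be the span of the ranges of $R^jT$, $j<k$. The problem splits into a problem on $\mathcal U$ and scalar problems on $\mathcal U^\perp$ with $T=0$.

Consider a scalar problem with $\theta\rho^2\le1$. The limiting non-root precision satisfies $\mathbb EJ=\theta\,\mathbb Eg(J)<\infty$. Since $\theta g(J)<J$ for $J>0$, it vanishes, and there is nothing to prove.

In the remaining problems we construct the unbiased estimates used after (S1). Put $\theta'=(1-\delta)\theta$. If $\theta\rho^2>1$, use the estimate $(\theta'\rho)^{-m}\sum_ux_u$ of Kesten & Stigum (1966), summing over descendants $m$ generations below $v$. Grouping pairs by their last common ancestor bounds its second moment by $C\sum_{j\le m}(\theta'\rho^2)^{-j}$. This is bounded uniformly in $m$ and small $\delta$.

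On $\mathcal U$, the sum $(\theta')^{-j}\sum_uy_u$ over descendants $j$ generations below $v$ has conditional mean $T^{1/2}R^jx_v$. A fixed linear combination of these sums, $j<k$, is unbiased with bounded variance.

In either case, letting $m\to\infty$ gives
$$\operatorname{tr}\mathcal M^\delta(T)\ge\operatorname{tr}\mathcal M_\ell^\delta(T)-C\operatorname{tr}(\mathcal M^\delta_{\ell-1}-\mathcal M_\ell^\delta)(T).$$
Finite-depth quantities are continuous in $\delta$. Let $\delta\to0$ and then $\ell\to\infty$.

(d) We have $h(\beta u)>\beta h(u)$ for $u>0$. Applied to finitely many eigenvalues, this gives $\mathcal N(\beta M_*)\succeq\beta'\mathcal N(M_*)$ for some $\beta'\in(\beta,1]$. Thus $\mathcal M^\delta\{\mathcal N(\beta M_*)\}\succeq\beta'\mathcal M^\delta\{\mathcal N(M_*)\}$. By (c), the matrix $\mathcal M^\delta\{\mathcal N(M_*)\}$ is supported on the range of $M_*$ and converges to $M_*$. It eventually dominates $(\beta/\beta')M_*$. ∎

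*Proof of Proposition 1.* All the recursions are diagonal, so take $k=1$. If $\theta\rho^2>1$, the Kesten–Stigum estimate shows that $\mathcal M(0)>0$. Otherwise $\mathcal M(0)=0$.

For $T>0$, Lemma 1(b) expresses $\mathcal M(T)$ as an increasing limit of concave functions that vanish at zero. Their slopes at zero are $1+d\rho^2\sum_{j<\ell}(\theta\rho^2)^j$. Hence $\sup_{T>0}\mathcal M(T)/T$ equals the quantity $\chi$ in braces in the proposition. For $\Lambda>0$, the ratio $\mathcal M\{\mathcal N(m)\}/m$ is strictly decreasing, with limit $\chi\Lambda^2/\kappa$ at zero. This proves the criterion. Strict improvement follows from the last claim of Lemma 1(a). ∎

### B. Linear estimation with side information

A *Poisson graph of rate* $\vartheta$ has, given the node parameters, independent Poisson$(\vartheta p_{ij})$ edge counts. The next lemma is the usual branching approximation (Bollobás et al., 2007).

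**Lemma 2.** *In $A$, the radius-$\ell$ balls about nodes 1 and 2, marked by the $x_i$, converge in total variation to independent copies of the marked tree up to depth $\ell$. The same holds for Poisson graphs of rates $\vartheta_n\to\vartheta=1-\delta$, with the thinned tree.*

*Proof.* For each $x$, almost surely,
$$(nd)^{-1}\sum_{j\le n}w_jK(x,x_j)\to1,\qquad\max_{j\le n}K(x,x_j)/n\to0. \tag{S2}$$
Take $\vartheta=1$ for $A$. Fix two rooted trees with $r$ vertices in total, together with their positions and degree parameters. Up to automorphisms, there are asymptotically $n^{r-2}$ labellings. Each of the $r-2$ edges has probability asymptotic to $\vartheta p_{uv}$. By (S2), the required absence of other edges has limiting probability $\prod_{|v|<\ell}e^{-\vartheta w_v}$.

The product converges to the density of two independent trees in which a vertex of type $(x,w)$ has children with intensity $\vartheta wK(x,y)\mu(dy)\,w'\pi(dw')/d$. Apply Scheffé's lemma and integrate out the degree parameters. ∎

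Consequently, node averages of bounded functions of marked balls converge in probability to their expectations on the tree.

**Lemma 3.** *Let the graph be $A$, with $\delta=0$, or a Poisson graph of rate $1-\delta$. Let $B$ be independent of the other variables, with $BB^T\to\Lambda$ in probability. Suppose $0\preceq M^\circ\preceq\mathcal M^\delta\{\mathcal N(M^\circ)\}$. For $t>0$, let $U=X+t^{-1/2}G$, where $G$ is an independent standard Gaussian matrix.*

*There are expressions $P_{lm}$, with real coefficients not depending on $n$, such that the columns $\widetilde X_l=\sum_mP_{lm}U_m$ satisfy*
$$n^{-1}(\widetilde X-X)^T(\widetilde X-X)\to I-M'$$
*in probability, for a constant matrix $M'\succeq M^\circ$.*

*Proof.* We use Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011), with orthogonalized iterates as in Montanari & Wu (2022). Put $b=n^{1/2}B^T$ and $\bar Y=Xb^T/n+n^{-1/2}E$. For vectors of either length, write $\langle u,v\rangle=u^Tv/n$, and write $u\simeq v$ if $\|u-v\|^2=o_p(n)$.

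Call a vector of length $n$ *regular* if it is $\simeq$ a fixed linear combination of columns of $X$, independent standard Gaussian vectors, and their images under products of local matrices. For length $q$, use columns of $b$ and independent standard Gaussian vectors. Inner products of regular vectors converge to constants, by Lemma 2 and the law of large numbers. Unbounded entries can be truncated in this argument because local matrices have bounded norm.

*Queries.* We compute finitely many products $\bar Y^Tv_j$ and $\bar Yv'_j$. Each query is formed from $U$ and earlier products, using constant linear combinations and local matrices. Each of the families $(v_j)$ and $(v_j')$ is asymptotically orthonormal. We claim that all products are regular, and that subtracting constant combinations of earlier queries turns them into
$$y'_j\simeq ba_j+\xi'_j,\qquad y_j\simeq Xa'_j+\xi_j. \tag{S3}$$
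Here $a_j=\lim X^Tv_j/n$ and $a_j'=\lim b^Tv'_j/n$. The vectors $\xi_j,\xi_j'$ are independent standard Gaussians, independent of $X$, $B$, $U$ and the graph.

To prove the claim by induction, let $\Pi_L$ and $\Pi_R$ project onto the earlier queries of lengths $n$ and $q$. Given $X$, $B$, $U$, the graph and the past, the block $\Pi_L^\perp E\Pi_R^\perp$ is standard Gaussian on the corresponding subspaces. A new query $v$ satisfies $\Pi_L^\perp v\simeq v$, and $\|E\|=O_p(n^{1/2})$. Hence
$$n^{-1/2}E^Tv\simeq\sum_j\langle n^{-1/2}Ev_j',v\rangle v_j'+\xi',$$
where $\xi'$ is a fresh standard Gaussian vector, completed independently on the fixed-dimensional range of $\Pi_R$. The coefficients converge by regularity. The other type of query is symmetric, which proves the claim.

*One round.* Suppose the current estimate has limiting error matrix $I-M$, with $M\succeq0$. Orthonormalize its columns against the earlier $v_j$ using the limiting inner products, discard null residuals, and query the rest. Projection gives the best approximation from a span, so $\sum_ja_ja_j^T\succeq M$.

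The rows of $b$ have limiting second moment $\Lambda/\kappa$. By (S3), their best linear estimate $\tilde b$ from the $y_j'$ satisfies
$$\lim n^{-1}(b-\tilde b)^T(b-\tilde b)\preceq\Lambda-\mathcal N(M).$$
Query its columns in the same way. Then $\sum_ja_j'a_j'^T\succeq\mathcal N(M)$.

Thus $U$ and the $y_j$ measure each $x_i$ with independent noise and precision at least $tI+\mathcal N(M)$. Apply the best linear tree estimate on a large finite set of ball shapes of large radius, and use zero on other balls. By Lemmas 1(a), 1(b) and 2, we can make the new matrix satisfy
$$M_{\rm new}\succeq\mathcal M^\delta\{\mathcal N(M)\}+(c_t/2)I.$$
If $M\succeq\beta M^\circ$ with $\beta\in[0,1]$, concavity and $M^\circ\preceq I$ give $M_{\rm new}\succeq(\beta+c_t/2)M^\circ$. Starting from the zero estimate, we reach $M^\circ$ in finitely many rounds.

Finally, regular vectors of length $n$ have empirical means tending to zero. Replacing $\bar Y$ throughout by its centred version $n^{-1/2}Y_c$ therefore changes nothing up to $\simeq$. The resulting estimate has the stated form. ∎

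### C. Proof of Theorem 1

The argument uses a small Gaussian perturbation and the cavity method (Montanari, 2008; Lelarge & Miolane, 2019). It reveals the boundary of a neighbourhood, as in Mossel et al. (2016).

Take $\gamma=0$ and give $B$ independent $N(0,\Lambda/q)$ columns. Let $t,t'$ be independent and uniform on $[\epsilon,2\epsilon]$. Enlarge the data to $\mathcal O=(A,Y,w,t,t',U,U')$, where
$$U=X+t^{-1/2}G,\qquad U'=B+(nt')^{-1/2}G',$$
and $G,G'$ are independent standard Gaussian matrices. Let $\widehat X,\widehat B$ be the posterior means, and put
$$Q=\widehat X^T\widehat X/n,\qquad M_n=\mathbb EQ,\qquad T_n=\mathbb E\widehat B\widehat B^T.$$

We use a standard identity (see El Alaoui & Montanari, 2022). If a vector $\xi$ with all moments finite is observed in independent Gaussian noise of precision $u$, the derivative in $u$ of its Bayes squared error is $-\mathbb E\|\operatorname{cov}(\xi\mid\text{data})\|_F^2$. Apply this conditionally on any other data and integrate over $u\in[n\epsilon,2n\epsilon]$. We get
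$$\mathbb E\|\operatorname{cov}(\xi\mid\mathcal D)\|_F^2\le\mathbb E\|\xi\|^2/(n\epsilon)\to0. \tag{S4}$$
For the data sets $\mathcal D$ below, this holds for $\xi=n^{-1/2}\operatorname{vec}X$ if $\mathcal D$ contains $(t,U)$, and for $\xi=\operatorname{vec}B$ if it contains $(t',U')$.

**Lemma 4.** *Let $\Xi$ be a random matrix with $k$ rows such that $\mathbb E\|\Xi\|_F^2\le C$ and $\mathbb E\|\operatorname{cov}(\operatorname{vec}\Xi\mid\mathcal D)\|_F^2\to0$. Put $\widehat\Xi=\mathbb E(\Xi\mid\mathcal D)$. Let $a$ be a tight sequence of random matrices of fixed size, possibly dependent on $(\Xi,\mathcal D)$, and let $e$ be independent standard Gaussian noise. If $\Psi_n$ is uniformly bounded and uniformly Lipschitz in its last argument, then*
$$\mathbb E\Psi_n(\mathcal D,a\Xi+e,a)-\mathbb E\Psi_n(\mathcal D,a\widehat\Xi+e,a)\to0.$$

*Proof.* Round $a$ to a fixed finite set, with error at most $\eta$ outside an event of probability $\eta$. Gaussian laws are Lipschitz in their mean for total variation, so both expectations change by $O(\eta)$. We may thus assume that $a$ takes finitely many values.

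Consider the events $\{a=a_0,\ \|\Xi-\widehat\Xi\|_F\le L\}$. For large $L$ and small $\eta'$, those with $\mathcal D$-conditional probability at least $\eta'$ carry all but an arbitrarily small probability. Condition on $\mathcal D$ and one such event, and let $\Xi_1,\Xi_2$ be independent conditional copies. The chi-squared divergence of $a_0\Xi+e$ from $a_0\widehat\Xi+e$ is $\mathbb E\exp(\zeta)-1$, where
$$\zeta=\operatorname{tr}\{(\Xi_1-\widehat\Xi)^Ta_0^Ta_0(\Xi_2-\widehat\Xi)\}.$$
The variable $\zeta$ is bounded. Its conditional second moment is at most $(\eta')^{-2}\|a_0\|^4\|\operatorname{cov}(\operatorname{vec}\Xi\mid\mathcal D)\|_F^2$, which tends to zero in mean. The divergence therefore tends to zero in probability. ∎

We apply the lemma to the squared error in a fixed direction, truncated at level $L$, after integrating out the noise in the side information on $a$. This function is bounded and Lipschitz in $a$. Under a Gaussian posterior with variance $\sigma^2\le C$, the truncated risk is minimized at the mean, and the minimum tends to $\sigma^2$ uniformly as $L\to\infty$. Gaussian posterior covariances in the experiment with $\widehat\Xi$ thus give asymptotic lower bounds in the original experiment.

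*Removing a variable.* Let $\mathcal D$ omit the first columns of $Y$ and $U'$. Take $\Xi=n^{-1/2}X^T$, and let $a^T$ be $n^{1/2}$ times the first column of $B$. Then $a$ is Gaussian and independent of $\mathcal D$. After the replacement in Lemma 4, it is observed with precision $\widehat\Xi\widehat\Xi^T+t'I$, whose mean is at most $M_n+2\epsilon I$. Concavity and exchangeability of the columns give
$$T_n\preceq\mathcal N(M_n+2\epsilon I)+o(1)I. \tag{S5}$$

*Removing a neighbourhood.* Condition on the event $\mathcal E$ that the radius-$\ell$ ball about node 1 is a given finite rooted tree. Let $\mathcal I$ be its vertices of depth less than $\ell$. Let $\mathcal D$ omit the rows $\mathcal I$ of $Y$ and $U$. Apply Lemma 4 with $\Xi=B$ and with $a$ consisting of the rows $\mathcal I$ of $X$. After the replacement, each of these positions is observed independently with precision $\widehat T=\widehat\Xi\widehat\Xi^T+tI$.

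Now reveal $B$ and all positions outside $\mathcal I$. Given these and $\mathcal D$, the law of $a$ is proportional to
$$\prod_{v\in\mathcal I}\mu(dx_v)\prod_{\text{edges meeting }\mathcal I}K(x_u,x_v)\prod_{\text{pairs meeting }\mathcal I}(1+p_{uv})^{-1}.$$
By (S2) and Fubini's theorem, the last product times $\exp(\sum_{v\in\mathcal I}w_v)$ tends to one for almost every $a$. It is also bounded. The boundary positions are tight by Lemma 2. Dominated convergence therefore shows that this law is within $o_p(1)$, in total variation, of the Gaussian tree law given the boundary. Under that law, the posterior covariance of $x_1$ is $(I+J_o)^{-1}$, computed from (4) with $T=\widehat T$.

This covariance is convex and decreasing in $\widehat T$. Moreover,
$$\mathbb E(\widehat\Xi\widehat\Xi^T\mid\mathcal E)\preceq\mathbb E(\widehat B\widehat B^T\mid\mathcal E)=T_n+o(1).$$
For the equality, use exchangeability of the nodes to replace $1_{\mathcal E}$ by the fraction of nodes with this ball. That fraction converges by Lemma 2. Jensen's inequality and summation over tree shapes now give
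$$M_n\preceq\mathcal M_\ell(T_n+2\epsilon I)+o(1)I. \tag{S6}$$

*Conclusion.* By (S5) and (S6), any limit point $M$ of $M_n$, as $n\to\infty$ and then $\epsilon\to0$, satisfies $M\preceq\mathcal M_\ell\{\mathcal N(M)\}$ for every $\ell$. Hence $M\preceq M_*$.

Next, add noise to $U$ to reduce its precision to $\epsilon$, and apply Lemma 3 with $\delta=0$ and $M^\circ=M_*$. Set $\widetilde X=0$ if $\|\widetilde X\|_F^2>5kn$, so that its error matrix converges in mean. The posterior mean minimizes the conditional error matrix. Therefore $Q\succeq M_*-\eta_nI$ for random $\eta_n\ge0$ with $\mathbb E\eta_n\to0$. The norm of a positive semidefinite matrix is at most its trace, so
$$\lim_{\epsilon\to0}\limsup_n\mathbb E\|Q-M_*\|=0.$$

By (S4), $\mathbb E\|\mathbb E(ZZ^T\mid\mathcal O)-\widehat XD\widehat X^T\|_F^2=o(n^2)$. The Bayes risk given $\mathcal O$ is thus $\operatorname{tr}(D^2)-\mathbb E\operatorname{tr}(DQDQ)+o(1)$. Since $Q$ has bounded fourth moments, letting $\epsilon\to0$ shows that the Bayes risk given $(A,Y,w)$ is at least $r_*-o(1)$.

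Finally, with probability tending to one, $B\in\mathcal B_n$ and $\|ZZ^T\|_F\le n(\operatorname{tr}D+1)$. Projecting an estimator onto this Frobenius ball does not increase its loss on that event, and it makes the loss uniformly integrable. The Bayes bound therefore implies the minimax bound. ∎

### D. Proof of Theorem 2

#### D.1. Preliminaries

Given the node parameters, $A$ is a Poisson graph of rate one conditioned to have no multiple edge. That event has probability at least $\exp(-\sum_{i<j}p_{ij}^2/2)$. Since $K(x,y)^2\le K(x,x)K(y,y)$, we have $\sum_{i<j}p_{ij}^2=O_p(1)$. Statements of convergence in probability therefore transfer from the Poisson graph to $A$. We work with the Poisson graph, whose disjoint pieces are conditionally independent.

Let $W=\operatorname{diag}(w_i)$. Let $\bar p=(p_{ij})$ include the diagonal, let $p$ be $\bar p$ with its diagonal zeroed, and put $\Gamma=\bar p^{1/2}$ and $c=1-1/s$. With probability tending to one, for all sets of nodes $\mathcal S$,
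$$\sum_{i\in\mathcal S}p_{ii}\le C(|\mathcal S|/n)^c,\qquad\max_{i,j}p_{ij}\le Cn^{-c},\qquad\max_i\sum_jp_{ij}\le C. \tag{S7}$$
The first bound follows from the law of large numbers for $K(x_i,x_i)^s$ and Hölder's inequality. It implies the second. For the third, condition on $(x_i,w_i)$, apply Bernstein's inequality to the terms truncated at $Cn^{-c}$, and take a union bound.

For a piece $A'$ of rate $\delta$, put $N=A'/\delta-p$. Condition on the node parameters and on matrices $F,F'$ that are conditionally independent of this piece. Independence of the edge counts gives
$$\mathbb E\|FNF'^T\|_F^2\le\frac2\delta\sum_{i\ne j}p_{ij}\|Fe_i\|^2\|F'e_j\|^2, \tag{S8}$$
where the $e_i$ are the coordinate vectors.

We also need the spectrum of $p$. Expand $K=\sum_a\lambda_a\phi_a\otimes\phi_a$ in $L^2$, including the coordinates with $\rho_l>0$ among the $\phi_a$. Truncating the expansion changes the off-diagonal part of $p$ by an arbitrarily small amount in mean squared Frobenius norm. The diagonal of the truncated matrix has norm $o_p(1)$. The vectors with entries $w_i\phi_a(x_i)/(n\theta d)^{1/2}$ are asymptotically orthonormal, and their coefficients in that matrix are $\theta\lambda_a$.

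By polynomial approximation, $f$ acts uniformly continuously in operator norm on bounded symmetric matrices. Lemma 2 and (S7) give $\hat d\to d$ and $\hat\theta\to\theta$ in probability. Hence, in probability,
$$\|p\|/\hat\theta\to1,\qquad n^{-1/2}\|\bar pWX_l-\theta\rho_lWX_l\|\to0\quad(\rho_l>0), \tag{S9}$$
and, under Assumption 3,
$$\|\hat\theta\hat d\,f(p/\hat\theta)-WZZ^TW/n\|\to0. \tag{S10}$$

#### D.2. Three lemmas

The first lemma removes the side information from Lemma 3.

**Lemma 5.** *Let $\beta,\delta$ be as in Lemma 1(d), and let $\epsilon,\eta>0$. There is a finite list of rational expressions with the following property. Evaluate them on a piece of rate $1-\delta$, and let $\Pi_0$ project onto the leading $\lfloor\epsilon n\rfloor$ left singular vectors of their concatenation. Then $X^T\Pi_0X/n\succeq\beta M_*-\eta I$ with probability tending to one.*

*Proof.* Take the expressions of Lemma 3 with $M^\circ=\beta M_*$. Let $P$ be their concatenation, and put $\bar X_l=\sum_mP_{lm}X_m$. The $P_{lm}$ have bounded norm with probability tending to one, and they do not depend on $G$. Conditional Gaussian variance bounds give
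$$(\widetilde X-\bar X)^T(\bar X-X)=o_p(n),\qquad\|\widetilde X-\bar X\|_F^2=t^{-1}\|P\|_F^2+o_p(n).$$
Lemma 3 now yields both
$$n^{-1}(X-\bar X)^T(X-\bar X)\preceq I-\beta M_*+o_p(1)I,\qquad\|P\|_F^2\le\{k+o_p(1)\}tn.$$
Thus $\|(I-\Pi_0)P\|^2\le\{k+o_p(1)\}t/\epsilon$. By choosing $t$ small, we make $n^{-1/2}\|(I-\Pi_0)\bar X\|_F$ as small as desired. The claim follows from
$$X^T(I-\Pi_0)X\preceq(X-\Pi_0\bar X)^T(X-\Pi_0\bar X).$$
Rational approximation changes $P$ arbitrarily little in norm. It therefore changes its singular values and $n^{-1/2}\bar X$ arbitrarily little, and the same argument applies. ∎

The second lemma corrects for degree parameters that cannot be estimated consistently.

**Lemma 6.** *Consider a Poisson graph of rate $\vartheta_n\to\vartheta>0$. Put $\omega(j)=\mathbb E\{w\mid\operatorname{Poisson}(\vartheta w)=j\}$ and $\Omega=\operatorname{diag}\{\omega(\deg_i)\}$. Let $\Pi'$ be a projection of rank at most $\epsilon n$, determined by this graph, $Y$ and independent randomization. Then*
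$$\limsup_nn^{-1}\mathbb E\|\Pi'(\Omega^{-1}W-I)X\|_F^2\le\psi(\epsilon),$$
*where $\psi$ depends only on $\mu$ and $\pi$, and $\psi(\epsilon)\to0$ as $\epsilon\to0$.*

*Proof.* Let $\pi_i(dw)\propto w^{\deg_i}e^{-\vartheta w}\pi(dw)$, which has mean $\omega_i=\omega(\deg_i)$. Given $X$, the graph and $Y$, the law of $w$ has density proportional to $e^{\Delta(w)}$ with respect to $\prod_i\pi_i$, where
$$\Delta(w)=\vartheta\sum_iw_i-\frac{\vartheta_n}{nd}\sum_{i<j}w_iw_jK(x_i,x_j).$$
By Jensen's inequality and multilinearity, its expected Kullback–Leibler divergence from $\prod_i\pi_i$ is at most $\mathbb E\Delta(w)-\mathbb E\Delta(\omega_1,\dots,\omega_n)$. Lemma 2 gives $\mathbb E\omega_1\to d$ and $\mathbb E\{\omega_1\omega_2K(x_1,x_2)\}\to d^2$. The expected divergence is therefore $o(n)$.

Under $\prod_i\pi_i$, the variables $\xi_i=(w_i/\omega_i-1)x_{il}1\{|x_{il}|\le L\}$ are independent, centred and bounded by $\sigma=CL$. Gaussian linearization and Hoeffding's lemma give $\mathbb E\exp\{\|\Pi'\xi\|^2/(4\sigma^2)\}\le2^{\epsilon n/2}$. The entropy inequality then gives $\mathbb E\|\Pi'\xi\|^2\le CL^2\epsilon n+o(n)$ under the true law. The omitted tails contribute at most $Cn\,\mathbb E[x_{1l}^21\{|x_{1l}|>L\}]$. Take $L=\epsilon^{-1/4}$. ∎

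The third lemma shows that Step 2(c) reduces the dimension with little loss.

**Lemma 7.** *Fix a candidate with $|\nu|\le C_0$. Condition on $F_0$ and on node parameters satisfying (S7). For large $n$,*
$$\mathbb E\|(F_0-\Pi_{\bar m}F_{\bar m})\Gamma\|\le C\delta_1^{1/4},\qquad\mathbb E\operatorname{rank}\Pi_{\bar m}\le C(\log n)^6,$$
*where $C$ depends only on $C_0$ and the model.*

*Proof.* We have $\|F_m\|\le C_0$ and $\tau_{m+1}=\tau_m^{3/2}$. For large $n$, $\delta_m\ge(\log n)^{-2}$ for all $m\le\bar m$. Put $H_m=F_m\bar pF_m^T$, so that $\|H_m\|_F\le C$. Since $\|\Pi_m^\perp\widehat H_m\|\le\delta_m$,
$$\|\Pi_m^\perp F_m\Gamma\|^4\le\|\Pi_m^\perp H_m\|^2\le\|\Pi_m^\perp H_m^2\|\le C\delta_m+\|(\widehat H_m-H_m)H_m\|.$$
The columns of $F_m$ have squared norm at most $\tau_m$. By (S7) and (S8), the last term has mean at most $C(\tau_m/\delta_m)^{1/2}+Cn^{-c}\le C\delta_m$. The projection in round $m$ therefore changes $F_m\Gamma$ by at most $C\delta_m^{1/4}$ in expected norm.

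Again by (S8),
$$\mathbb E\operatorname{rank}\Pi_m\le\delta_m^{-2}\,\mathbb E\|\widehat H_m\|_F^2\le C\delta_m^{-3}(1+n\tau_m^2).$$
At $m=\bar m$ this is the claimed rank bound.

For $m<\bar m$, the number of columns zeroed in the next round is at most $C_0^2\operatorname{rank}(\Pi_m)/\tau_{m+1}$. Its expected fraction is at most $C\tau_m^{1/2}\delta_m^{-3}$. In the first round the fraction is at most $C_0^2\tau_1$. By (S7), zeroing a fraction $u$ of the columns changes the product with $\Gamma$ by at most $Cu^{c/2}$. Since $\tau_m$ decays faster than any power of $\delta_m$, this also costs at most $C\delta_m^{1/4}$ in mean. Sum the geometric series. ∎

#### D.3. Proof of part (a)

Fix a small $\eta>0$, and choose a candidate in the following order.

1. Take $\beta=1-\eta$ and a rational $\delta$ from Lemma 1(d).
2. With $\omega$ defined at rate $1-\delta$, let $\nu$ approximate $1/\omega$ on a long initial range of degrees. Arrange that $|\nu|\le2/\min\operatorname{supp}\pi$ and that $\|[\operatorname{diag}\{\nu(\deg_i)\}-\Omega^{-1}]WX\|_F\le\eta n^{1/2}$ with probability tending to one.
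3. Take $\delta_1$ so small that $\psi(\tau_1^2)\le\eta^3$ and the first bound in Lemma 7 is at most $\eta^2$.
4. Take the expressions from Lemma 5 with $\epsilon=\tau_1^2$.

This candidate is processed for all large $n$, and its range is kept with probability tending to one. By Lemmas 5–7 and Markov's inequality, with probability at least $1-2\eta-o(1)$,
$$n^{-1}Z^T\Pi_0Z\succeq D^{1/2}M_*D^{1/2}-C\eta I,\qquad\|F_0WZ-\Pi_0Z\|_F\le C\eta n^{1/2},\qquad\|\Pi^\perp F_0\Gamma\|\le\eta.$$
The last two bounds and (S9) give $\|\Pi^\perp\Pi_0Z\|_F\le C\eta n^{1/2}$. Therefore
$$Z^T\Pi^\perp Z\preceq(Z-\Pi\Pi_0Z)^T(Z-\Pi\Pi_0Z)\preceq Z^T\Pi_0^\perp Z+C\eta nI.$$
Since $C$ does not depend on $\eta$, part (a) follows. ∎

#### D.4. Proof of part (b)

Now define $\omega$ and $\Omega$ from the working graph, with $\vartheta=1$. The function $\omega$ is nondecreasing by the Cauchy–Schwarz inequality, so Lemma 2 gives $\hat\omega(j)\to\omega(j)$ in probability for each $j$. Also, $1/\hat\omega(j)\le N_0/N_1=O_p(1)$ uniformly in $j$. These facts and Lemma 6 give
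$$\|FWZ-\Pi Z\|_F=o_p(n^{1/2}),\qquad\|F\|=O_p(1),\qquad\|F\|_F^2=O_p\{(\log n)^8\}. \tag{S11}$$

Put $\tilde A_i=A_i'/\delta'$, and write
$$\tilde A_1\cdots\tilde A_j-p^j=\sum_{i\le j}\tilde A_1\cdots\tilde A_{i-1}(\tilde A_i-p)p^{j-i}.$$
Condition on $F$ and on node parameters satisfying (S7). Repeated use of (S8) gives $\mathbb E\|F\tilde A_1\cdots\tilde A_{i-1}\|_F^2\le(C/\delta')^{i-1}\|F\|_F^2$. One more use, with $\max p_{ij}\le Cn^{-c}$, gives
$$\mathbb E\|F(\tilde A_1\cdots\tilde A_j-p^j)F^T\|_F^2\le j^2(C/\delta')^jn^{-c}\|F\|_F^4.$$
The Bernstein coefficients satisfy $\sum_j|c_j|\le C(3/2)^{m_n}$. Replacing the products in $\widetilde\Theta$ by powers of $p$ thus costs $O_p[n^{-c/2}\exp\{C(\log\log n)^2\}]=o_p(1)$. The Bernstein polynomials converge uniformly to $f$, so (S9)–(S11) imply
$$\|\widetilde\Theta-\Pi ZZ^T\Pi/n\|=o_p(1).$$

The second matrix is positive semidefinite, has rank at most $k$, and has norm at most $\|D\|+o_p(1)$. By Weyl's inequality, symmetrization, truncation and clipping preserve the approximation. The difference then has rank at most $2k$, so its Frobenius norm is $o_p(1)$. By part (a),
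$$\mathcal L(\widehat Z\widehat Z^T)=\|Z^TZ/n\|_F^2-\|Z^T\Pi Z/n\|_F^2+o_p(1)\le r_*+o_p(1).$$
This transfers to model (1) by Section D.1. The loss is at most $C+2\|Z^TZ/n\|_F^2$, which is uniformly integrable by Assumption 2. The bound therefore holds in expectation along every sequence of parameters, and hence for the supremum. ∎
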